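\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defs}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}

\title{Exact Sparse Representation Recovery and Spike Splitting\\ in Non-Euclidean Group BLASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Group BLASSO reconstructs a vector measure by penalizing its total variation with respect to a norm on the amplitudes. Exact Sparse Representation Recovery (ESRR) is known for the $1$-norm and the $2$-norm when the dual certificate is non-degenerate. We ask which other norms have this property. We prove that a second-order criterion for ESRR exists at a given amplitude if and only if the dual norm has a Lipschitz gradient near the value of the certificate. For the $p$-norm with $1<p<\infty$, a non-degenerate problem of full rank has ESRR if and only if $p\leqslant2$ or every spike is present in every channel. We then describe the failure for $p>2$. A spike that is absent from a channel generically splits, and its fragments concentrate on an ellipsoid of size $\lambda^{p/(p+2)}$, where $\lambda$ is the regularization parameter. On the one-dimensional torus there are exactly two fragments, of asymptotically equal mass. This occurs already for the ideal low-pass filter, with well-separated spikes and no noise.
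\end{abstract}

\section{Introduction}

In \cite{CD2}, Carioni and Del Grande applied their theory of sparse representation recovery \cite{CD1} to Group BLASSO, that is, to the problem
\begin{equation}\label{P}
\min_{\mu}\ \frac12|K\mu-y_0-w|^2+\lambda R(\mu). \tag{$\mathcal P_\lambda(y_0+w)$}
\end{equation}
Here $\mu$ is an $\R^d$-valued measure on the torus, $y_0=K\mu_0$ are the measurements of a sum of $n$ spikes, $w$ is the noise, and $R$ is the total variation built on a norm of $\R^d$. \emph{Exact Sparse Representation Recovery} (ESRR) means that, for small $\lambda$ and small $|w|/\lambda$, the minimizer is unique and consists of $n$ spikes close to the original ones. The Euclidean norm is treated in \cite[Theorem 6.2]{CD2}, and the $1$-norm in the closing remark of that paper. One may expect that any other norm would do as well, at least if it is smooth and strictly convex. We show that this is false, and answer the two questions that follow: \emph{which norms allow ESRR, and what does the minimizer look like when a $p$-norm does not?}

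The scalar theory is due to Duval and Peyr\'e \cite{DP}, whose method of minimal-norm certificates we use throughout. Golbabaee and Poon \cite{GP} extended it to vector measures for combinations of the $1$-norm and the $2$-norm, and \cite{DBC} adapts it to shallow neural networks. Off-the-grid problems with a $p$-norm were studied in \cite{BDDH}, where prediction bounds are proved for $1\leqslant p\leqslant2$. In finite dimensions, the $\infty$-norm is known to need more samples when the supports of the channels overlap only partially \cite{NW}. Spurious spikes are known to be caused by a grid, which doubles the spikes \cite{DPgrid}, and by colliding sources \cite{PP}. The splitting found here involves neither, and we are not aware of an earlier description of it.

In this paper we first determine when ESRR holds for the $p$-norms (Theorem \ref{thm:p}) and characterize the norms that admit a second-order criterion (Theorem \ref{thm:norms}). We then compute the scale and the shape of a split spike in any dimension (Theorem \ref{thm:profile}). When the domain is one-dimensional, or only one channel is missing, we prove that the minimizer is unique and that the spike splits into exactly two (Theorem \ref{thm:two}). We close with an application to the ideal low-pass filter.

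\section{Group BLASSO with a general norm}

Let $\T^s=(\R/2\pi\mathbb Z)^s$ with $s\geqslant1$, let $\|\cdot\|$ be a norm on $\R^d$ with $d\geqslant2$, and let $h$ be its dual norm. Euclidean norms are denoted by $|\cdot|$, Euclidean projections by $P$, and $b\otimes u=bu^\top$. Every $\mu\in M(\T^s;\R^d)$ has a polar decomposition $\mu=\theta m$, with $m\geqslant0$ and $\|\theta(x)\|=1$, and we set $R(\mu)=m(\T^s)$. Given $\Phi\in C^2(\T^s;\R^{N\times d})$, define
\[
K\mu=\int_{\T^s}\Phi(x)\,d\mu(x),\qquad K_*z=\Phi(\cdot)^\top z\quad(z\in\R^N).
\]
The measure to be recovered is $\mu_0=\sum_{i=1}^nc_ia_i\delta_{x_i}$, where $c_i>0$, $\|a_i\|=1$ and the $x_i$ are distinct. We write $y_0=K\mu_0$, and we denote by $I_1,\dots,I_n$ disjoint, sufficiently small closed balls centered at the $x_i$. The admissible parameters are
\[
N_{\alpha,\lambda_0}=\{(\lambda,w):0<\lambda\leqslant\lambda_0,\ |w|\leqslant\alpha\lambda\}.
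\]

\begin{defs}[ESRR]
ESRR holds if for every $\varepsilon>0$ there are $\alpha,\lambda_0>0$ such that, for $(\lambda,w)\in N_{\alpha,\lambda_0}$, the solution to \ref{P} is unique and equals $\sum_{i=1}^n\tilde c_i\tilde a_i\delta_{\tilde x_i}$, where $\tilde a_i$ is an extreme point of the unit ball and $(\tilde c_i,\tilde a_i,\tilde x_i)$ is within $\varepsilon$ of $(c_i,a_i,x_i)$.
\end{defs}

\subsection{Duality and optimality conditions}

Consider the closed convex sets
\[
\cC=\{z: h(K_*z(x))\leqslant1\text{ for all }x\},\qquad \cF=\{z\in\cC:z\cdot y_0=R(\mu_0)\}.
\]
By Fenchel duality \cite[Section 3.1]{CD1}, $\mu=\theta m$ solves \ref{P} if and only if there is $z\in\cC$ with
\begin{equation}\label{opt}
K\mu=y_0+w-\lambda z,\qquad K_*z(x)\cdot\theta(x)=1\quad\text{for $m$-a.e. }x.
\end{equation}
Solutions exist, and $z$ is always equal to $z_{\lambda,w}:=P_\cC((y_0+w)/\lambda)$. The second condition says that $h(K_*z)=1$ and $\theta\in\partial h(K_*z)$ hold $m$-almost everywhere. If $\cF\neq\emptyset$, we set $z_0=P_\cF(0)$, we call $\eta_0=K_*z_0$ the \emph{minimal-norm dual certificate}, and we write $\xi_i=\eta_0(x_i)$. The next lemma is \cite[Proposition 1]{DP} with a shift.

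\begin{lemma}\label{lem:dual}
Suppose that $\cF\neq\emptyset$. If $\lambda\to0$ and $w/\lambda\to\omega$, then $z_{\lambda,w}\to P_\cF(\omega)$.
\end{lemma}
\begin{proof}
Since $P_\cC$ is nonexpansive, we may take $w=\lambda\omega$. Then $z_{\lambda,w}$ minimizes $\frac12|z-\omega|^2+(R(\mu_0)-z\cdot y_0)/\lambda$ over $\cC$. The second term is nonnegative and vanishes exactly on $\cF$. Comparing with $P_\cF(\omega)$, we see that $|z_{\lambda,w}-\omega|\leqslant|P_\cF(\omega)-\omega|$ and that all cluster points lie in $\cF$.
\end{proof}

\subsection{Non-degeneracy}

We will use a strict source condition, a quadratic decay condition and a full rank condition.
\begin{itemize}
\item[(SC)] $\cF\neq\emptyset$ and, for $\|a\|\leqslant1$, the equality $\eta_0(x)\cdot a=1$ holds only at the pairs $(x_i,a_i)$.
\item[(QD)] $h(\eta_0(x))\leqslant1-\kappa\operatorname{dist}(x,\{x_1,\dots,x_n\})^2$ for some $\kappa>0$ and all $x$.
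\item[(FR)] The following map $\Gamma:(\R^d\times\R^{d\times s})^n\to\R^N$ is injective:
\[
\Gamma\big((b_i,M_i)_i\big)=\sum_{i=1}^n\Big(\Phi(x_i)b_i+\sum_{j=1}^s\partial_j\Phi(x_i)M_ie_j\Big).
\]
\end{itemize}
These are the vector versions of the assumptions of \cite{DP}. Under (SC), $h$ is differentiable at $\xi_i$ with gradient $a_i$. Since $\Gamma^\top z=(\eta(x_i),D\eta(x_i))_i$ for $\eta=K_*z$, condition (FR) says that these values and derivatives can be prescribed freely.

\section{Norms that allow exact sparse representation recovery}

We begin with a sufficient condition, obtained by the argument of \cite{DP,GP}.

\begin{proposition}\label{prop:suff}
Suppose that (SC) holds and that the vectors $K(a_i\delta_{x_i})$ are linearly independent. Suppose also that, for each $i$, one of the following holds:
\begin{enumerate}
\item[a)] $h$ is $C^2$ near $\xi_i$, and (QD) holds;
\item[b)] $h$ has an $L$-Lipschitz gradient near $\xi_i$, and
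\begin{equation}\label{crit}
a_i\cdot\partial_v^2\eta_0(x_i)+L|\partial_v\eta_0(x_i)|^2<0\qquad\text{for all unit vectors }v\in\R^s.
\end{equation}
\end{enumerate}
Then ESRR holds.
\end{proposition}
\begin{proof}
Let $\eta=K_*z$ with $z$ close to $z_0$. Then $h\circ\eta$ is strictly concave on $I_i$. In case a) this follows from the continuity of its Hessian. In case b), its restriction to a line of direction $v$ has a Lipschitz derivative, and its second derivative is almost everywhere at most $\nabla h(\eta)\cdot\partial_v^2\eta+L|\partial_v\eta|^2<0$. Let $\tilde x_i$ be the maximizer in $I_i$ and $\tilde a_i=\nabla h(\eta(\tilde x_i))$, which is an exposed point of the unit ball. As $z\to z_0$ we have $(\tilde x_i,\tilde a_i)\to(x_i,a_i)$, and eventually $h\circ\eta<1$ outside the balls $I_i$.

By Lemma \ref{lem:dual}, this applies to $z=z_{\lambda,w}$ when $\alpha$ and $\lambda_0$ are small. By \eqref{opt}, every solution has the form $\sum_i\tilde c_i\tilde a_i\delta_{\tilde x_i}$ with $\sum_i\tilde c_iK(\tilde a_i\delta_{\tilde x_i})=y_0+w-\lambda z$. Linear independence shows that the $\tilde c_i$ are unique and close to the $c_i$.
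\end{proof}

In the other direction, ESRR imposes a bound on the curvature of the dual ball, whatever the certificate.

\begin{proposition}\label{prop:nec}
Suppose that $\cF\neq\emptyset$, that (FR) and ESRR hold, and that $\|\cdot\|$ is differentiable at $a_i$. Then $h(\xi_i+tv)\leqslant1+O(t^2)$ as $t\to0$, for every $v\in a_i^\perp$.
\end{proposition}
\begin{proof}
By convexity, the vectors $v$ with this property form a subspace $V$ of $a_i^\perp$. Suppose that there is a nonzero $\beta\in a_i^\perp\cap V^\perp$. Let $\nu$ be the image under $\Gamma$ of the element whose only nonzero entry is $M_i=\beta\otimes e_1$. If $z\in\cF$ and $\eta=K_*z$, then $\eta(x_i)=\xi_i$ by differentiability of the norm, and $h\circ\eta\leqslant1$ gives $\partial_1\eta(x_i)\in V$. Thus $\nu$ is orthogonal to $\cF$, and $P_\cF(\nu)=z_0$.

Fix a small $\varepsilon$ in the definition of ESRR, and scale $\beta$ so that $|\nu|\leqslant\alpha$. Let $w=\lambda\omega$ with $\omega\in\{0,\nu\}$. By \eqref{opt} and Lemma \ref{lem:dual}, the solution $\tilde\mu$ satisfies $K(\tilde\mu-\mu_0)/\lambda\to\omega-z_0$. With $u_j=\tilde x_j-x_j$, we also have
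\[
K(\tilde\mu-\mu_0)=\Gamma\big((\tilde c_j\tilde a_j-c_ja_j,\ \tilde c_j\tilde a_j\otimes u_j)_j\big)+O\big(\max_j|u_j|^2\big).
\]
Since $\Gamma$ is injective and $\varepsilon$ is small, $u_j$ and $\tilde c_j\tilde a_j-c_ja_j$ are $O(\lambda)$. Therefore $\omega-z_0$ belongs to the subspace $\{\Gamma((b_j,a_j\otimes v_j)_j):b_j\in\R^d,\ v_j\in\R^s\}$. Subtracting the two cases, so does $\nu$. By injectivity $\beta$ is a multiple of $a_i$, a contradiction.
\end{proof}

\begin{theorem}[ESRR for the $p$-norm]\label{thm:p}
Let $\|\cdot\|=\|\cdot\|_p$ with $1<p<\infty$, and suppose that (SC), (QD) and (FR) hold. Then ESRR holds if and only if $p\leqslant2$ or none of the vectors $a_i$ has a zero entry.
\end{theorem}
\begin{proof}
Here $h=\|\cdot\|_q$ with $q=p/(p-1)$, and $a_i$ and $\xi_i$ have the same zero entries. If $q\geqslant2$ or there are no such entries, then $h$ is $C^2$ near each $\xi_i$ and Proposition \ref{prop:suff} applies. If $q<2$ and the $j$-th entry of $a_i$ vanishes, then $h(\xi_i+te_j)=(1+|t|^q)^{1/q}$, and Proposition \ref{prop:nec} excludes ESRR.
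\end{proof}

To treat arbitrary norms we need to control $h$ in a whole neighbourhood of $\xi_i$. The following lemma provides enough certificates for this purpose.

\begin{lemma}\label{lem:radial}
Let $n=1$. Suppose that (SC) and ESRR hold and that $z_0=ty_0$ for some $t\in\R$. Then $h\circ K_*z$ has a unique maximizer for every $z$ close to $z_0$.
\end{lemma}
\begin{proof}
Otherwise there are $z_l\to z_0$ with two maximizers $x_l'\neq x_l''$. After rescaling $z_l$, the maximum is $1$. Choose $a_l'\in\partial h(K_*z_l(x_l'))$ and $a_l''\in\partial h(K_*z_l(x_l''))$. By (SC), both $(x_l',a_l')$ and $(x_l'',a_l'')$ tend to $(x_1,a_1)$. Fix $\lambda\in(0,\lambda_0]$ with $\lambda t<1$, and set
\[
\mu_l=\tfrac12(1-\lambda t)c_1\big(a_l'\delta_{x_l'}+a_l''\delta_{x_l''}\big),\qquad w_l=K\mu_l-y_0+\lambda z_l.
\]
Then $w_l\to0$, and by \eqref{opt} the two-spike measure $\mu_l$ solves $\mathcal P_\lambda(y_0+w_l)$. This contradicts ESRR.
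\end{proof}

\begin{theorem}[Characterization of the norms]\label{thm:norms}
Let $h(\xi)=1$ and let $h$ be differentiable at $\xi$, with gradient $a$. Consider all operators $K$ for which $\mu_0=a\delta_0$ satisfies (SC) with $\eta_0(0)=\xi$. The following are equivalent:
\begin{enumerate}
\item[a)] $h$ has a Lipschitz gradient in a neighbourhood of $\xi$;
\item[b)] there is $L\geqslant0$ such that \eqref{crit} implies ESRR for all these operators;
\item[c)] ESRR holds for at least one of these operators that satisfies (FR) and $z_0\in\R y_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{prop:suff} shows that a) implies b).

To see that b) implies c), let $k$ be a Dirichlet kernel on $\T^s$ with cutoff at least $1$, normalized by $k(0)=1$. Write $k(x-x')=\sum_l\phi_l(x)\phi_l(x')$, where the $\phi_l$ are multiples of the real trigonometric monomials. Since $\xi\cdot a=1$, the matrix $Q=\xi\otimes\xi+P_{a^\perp}$ is positive definite and $Qa=\xi$. Set $K\mu=(Q^{1/2}\int\phi_l\,d\mu)_l$. Then (FR) holds, $K_*y_0=k\xi$ and $|y_0|=1$. Hence $y_0\in\cF$, and $z_0=y_0$ by the Cauchy--Schwarz inequality. The certificate $\eta_0=k\xi$ satisfies (SC). It satisfies \eqref{crit} for every $L$, because $\nabla k(0)=0$ and $D^2k(0)$ is negative definite.

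Now assume c), and let $E$ be a linear right inverse of $\Gamma^\top$. For $\zeta,v\in\R^d$ and $\tau\in\R^s$, set
\[
\eta=\eta_0+K_*E(\zeta,\ v\otimes e_1+\xi\otimes\tau),\qquad M_{\zeta,v}(\tau)=\max_{x\in\T^s,\ \|\theta\|\leqslant1}\theta\cdot\eta(x).
\]
Since $a\cdot\eta_0$ is maximal at $0$, we have $a^\top D\eta_0(0)=0$. For $\zeta=v=0$, the function $a\cdot\eta$ therefore has value $1$ and gradient $\tau$ at $0$. Thus $\tau=0$ is the only minimizer of $M_{0,0}$. The functions $M_{\zeta,v}$ are convex and converge uniformly to $M_{0,0}$ as $(\zeta,v)\to0$, so they have minimizers $\tau_*\to0$.

Let $(\zeta,v)$ be small and $\tau=\tau_*$. By Lemma \ref{lem:radial}, $h\circ\eta$ has a unique maximizer $x_*$. We claim that $x_*=0$. By the formula for the subdifferential of a maximum, $0\in\partial M_{\zeta,v}(\tau_*)$ gives $\theta\in\partial h(\eta(x_*))$ such that
\[
\theta\cdot\big[K_*E(0,\xi\otimes\tau')\big](x_*)=0\qquad\text{for all }\tau'\in\R^s.
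\]
Taking $\tau'=x_*$ and expanding at $0$, we get $(\theta\cdot\xi)|x_*|^2=O(|x_*|^3)$. By (SC), the pair $(x_*,\theta)$ is close to $(0,a)$, and the claim follows. Hence $h(\eta(te_1))\leqslant h(\eta(0))$ for all $t\in\R$. Taylor's formula then gives
\begin{equation}\label{dir}
h(\xi'+t\bar v)\leqslant h(\xi')+Ct^2,\qquad\text{where }\xi'=\xi+\zeta,\quad\bar v=\partial_1\eta_0(0)+v+(\tau_*\cdot e_1)\xi,
\end{equation}
with $C$ independent of $\zeta$ and $v$.

Fix small $v_1,\dots,v_{d-1}$ such that the vectors $\partial_1\eta_0(0)+v_j$ form a basis of $a^\perp$. The corresponding $\bar v_j$ are bounded, and $\det(\xi,\bar v_1,\dots,\bar v_{d-1})$ is a nonzero constant independent of $\zeta$. For small $\zeta$, every $u\in\R^d$ can thus be written as $u=t_0\xi'+\sum_{j\geqslant1}t_j\bar v_j$ with all $|t_j|\leqslant C|u|$. For small $u$, convexity and \eqref{dir} yield
\[
h(\xi'+u)\leqslant\frac1d\Big(h(\xi'+d\,t_0\xi')+\sum_{j\geqslant1}h(\xi'+d\,t_j\bar v_j)\Big)\leqslant(1+t_0)h(\xi')+C|u|^2.
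\]
Consequently $0\leqslant h(\xi'+u)+h(\xi'-u)-2h(\xi')\leqslant2C|u|^2$ for all $\xi'$ near $\xi$. The mollifications of $h$ therefore have uniformly bounded Hessians near $\xi$, which proves a).
\end{proof}

\begin{rem}
If $\|\cdot\|$ is strictly convex, the theorem applies at every point of the dual sphere. Condition a) holds at all of them exactly when the modulus of smoothness of $h$ is $O(t^2)$. By the duality formula of \cite{L}, this means that the modulus of convexity of $\|\cdot\|$ is at least $c\varepsilon^2$. So the strictly convex norms with a criterion of the form \eqref{crit} at every amplitude are exactly the $2$-uniformly convex ones.
\end{rem}

\begin{rem}
For the Euclidean norm one can take $L=1$, since \eqref{crit} is strict. This is the curvature condition of \cite{GP}. Theorem 6.2 of \cite{CD2} is stated with $L=0$, but no $L<1$ is sufficient. Indeed, let $s=1$, $d=N=2$ and $t=1-\cos x$, and let $\Phi$ have rows $(1-t^2/4)(\cos x,\sin x)$ and $t(\cos x,\sin x)$. For $\mu_0=e_1\delta_0$ we find $z_0=y_0=(1,0)$. Condition (SC) holds, $e_1\cdot\eta_0''(0)=-1$ and $|\eta_0'(0)|=1$. However, $|K_*(1,\varepsilon)|=1-t^2/4+\varepsilon t$ has two maximizers for small $\varepsilon>0$, so ESRR fails by Lemma \ref{lem:radial}.
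\end{rem}

\section{Spike splitting for the $p$-norm}

In this section and the next, $\|\cdot\|=\|\cdot\|_p$ with $2<p<\infty$, $q=p/(p-1)\in(1,2)$, and (SC), (QD) and (FR) are assumed. Let $Z_i$ be the set of channels in which $a_i$ vanishes, and $S_i$ its complement. Near $x_i$, the subscripts $Z$ and $S$ denote the corresponding components, and we regard $\R^{Z_i}$ and $\R^{S_i}$ as subspaces of $\R^d$. Let $J(t)=|t|^{q-1}\operatorname{sign}t$ act componentwise, so that $\nabla h=J$ on the dual sphere. For $\eta$ close to $\eta_0$ in $C^2$, the function
\[
f_i[\eta](x)=\tfrac1q\big(1-\|\eta_S(x)\|_q^q\big)
\]
is $C^2$ on $I_i$, because no entry of $\eta_S$ vanishes there.

\subsection{Dipoles in the missing channels}

The splitting is caused by an additional constraint that all certificates satisfy when $p>2$. To describe it, define the subspace
\[
T=\big\{\Gamma\big((b_i,\ a_i\otimes v_i+G_i)_i\big):\ b_i\in\R^d,\ v_i\in\R^s,\ G_i\in\R^{Z_i\times s}\big\}.
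\]
For $\omega\in\R^N$, set $z_\omega=z_0+P_{T^\perp}\omega$, $\eta_\omega=K_*z_\omega$ and $H_i(\omega)=D^2f_i[\eta_\omega](x_i)$.

\begin{lemma}\label{lem:hidden}
For every $z\in\cF$, the function $\eta=K_*z$ satisfies
\begin{equation}\label{hidden}
\eta(x_i)=\xi_i,\qquad a_i^\top D\eta(x_i)=0,\qquad D\eta_Z(x_i)=0\qquad(i=1,\dots,n).
\end{equation}
Moreover, $z_0\in T$, and there is $\alpha_0>0$ such that for $|\omega|\leqslant\alpha_0$ we have $z_\omega\in\cF$, the matrices $H_i(\omega)$ are positive definite, and $\eta_\omega$ satisfies (QD) with a uniform constant.
\end{lemma}
\begin{proof}
The first identity holds because the norm is smooth, and the second because $a_i\cdot\eta$ is maximal at $x_i$. They show that $f_i[\eta]$ and its gradient vanish at $x_i$. Hence $\|\eta_Z(x_i+u)\|_q^q\leqslant qf_i[\eta](x_i+u)=O(|u|^2)$. Since $q<2$, this gives the third identity.

The space $T^\perp$ consists of the solutions of the homogeneous version of \eqref{hidden}. Thus $\eta_\omega$ satisfies \eqref{hidden}, and at $x=x_i+u$ we have
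\[
\tfrac1q\big(1-\|\eta_\omega(x)\|_q^q\big)=f_i[\eta_\omega](x)-O(|u|^{2q}),\qquad 2q>2.
\]
By (QD), $H_i(0)$ is positive definite. By continuity in $C^2$, the same holds for $H_i(\omega)$ when $\omega$ is small, and the quadratic decay persists near each $x_i$. It persists elsewhere by uniform convergence. Therefore $z_\omega\in\cF$, and the minimality of $|z_0|$ gives $z_0\perp T^\perp$.
\end{proof}

By the lemma and (FR), there is a unique decomposition
\begin{equation}\label{dipole}
\omega-z_\omega=P_T\omega-z_0=\Gamma\big((b_i(\omega),\ a_i\otimes v_i(\omega)+G_i(\omega))_i\big).
\end{equation}
We call $G_i(\omega)$ the \emph{dipole} at $x_i$. The map $\omega\mapsto G_i(\omega)$ is affine and onto $\R^{Z_i\times s}$. Hence, for almost every $\omega$, the dipole has rank $\min(|Z_i|,s)$ and no zero row.

We will see that the minimizer has first moment $\lambda G_i+o(\lambda)$ in the missing channels. A single spike could only produce a moment of order $\lambda^2$ there.

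\subsection{The shape of a split spike}

The relevant scales for the positions and for the amplitudes are
\[
\rho=\lambda^{\frac p{p+2}},\qquad\sigma=\lambda^{\frac2{p+2}},\qquad\text{so that}\quad\rho\sigma=\lambda,\quad\sigma^p=\rho^2,\quad\rho^2\ll\lambda\ll\rho\ll\sigma.
\]
Fix $\omega$ with $|\omega|<\alpha_0$ and omit it from the notation for $H_i$, $G_i$, $b_i$ and $v_i$. Let $|U|_{H_i}^2=U\cdot H_iU$, and let
\[
g_i=\min\Big\{\sum_l\|B_l\|_p|U_l|_{H_i}:\ \sum_lB_l\otimes U_l=G_i/c_i\Big\}
\]
be the projective tensor norm of $G_i/c_i$, the sums being finite. Limits below are taken along sequences whose index we omit.

\begin{theorem}[Splitting profile]\label{thm:profile}
Let $\lambda\to0$ and $w/\lambda\to\omega$, and let $\tilde\mu=\theta m$ be any solutions to \ref{P}. Then $m(I_i)=c_i+O(\rho)$, and the mass outside the balls $I_i$ is $O(\rho^2)$. The laws of
\[
\Big(\frac{x-x_i}\rho,\ \frac{\theta_Z(x)}\sigma\Big)\quad\text{under the probability measures }\ \frac{m|_{I_i}}{m(I_i)}
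\]
are tight, and each of their limit points is the law of a pair $(U,B)$ such that
\begin{gather}
\E U=0,\qquad\E B=0,\qquad\E[B\otimes U]=G_i/c_i,\label{mom}\\
|U|_{H_i}=g_i^{\frac p{p+2}}\quad\text{and}\quad\|B\|_p=g_i^{\frac2{p+2}}\quad\text{almost surely}.\label{sphere}
\end{gather}
In particular, the support of $\tilde\mu$ eventually contains at least $1+\operatorname{rank}G_i$ points of $I_i$.
\end{theorem}
\begin{proof}
\emph{Step 1: the limit problem.} Set $\mathcal E_i(U,B)=\E[\frac12|U|_{H_i}^2+\frac1p\|B\|_p^p]$ and $\mathcal E_i^*=(\frac12+\frac1p)g_i^{2p/(p+2)}$. We claim that \eqref{mom} implies $\mathcal E_i(U,B)\geqslant\mathcal E_i^*$, with equality exactly when \eqref{sphere} holds. Let $X=(\E|U|_{H_i}^2)^{1/2}$ and $Y=(\E\|B\|_p^p)^{1/p}$. By the inequalities of Jensen and H\"older,
\[
g_i\leqslant\E\big[\|B\|_p|U|_{H_i}\big]\leqslant Y\big(\E|U|_{H_i}^q\big)^{1/q}\leqslant XY.
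\]
On $\{XY\geqslant g_i\}$, the function $X^2/2+Y^p/p$ has minimum $\mathcal E_i^*$, attained only at $X=g_i^{p/(p+2)}$, $Y=g_i^{2/(p+2)}$. This settles the case $g_i=0$. If $g_i>0$, equality in the last inequality makes $|U|_{H_i}$ constant, since $q<2$. Equality in H\"older's inequality then makes $\|B\|_p$ constant. The claim follows.

There is a finitely valued pair satisfying \eqref{mom} and \eqref{sphere}. Indeed, an optimal decomposition writes $G_i/c_i$ as a convex combination of tensors $B_l\otimes U_l$ normalized as in \eqref{sphere}. Multiplying $(U_l,B_l)$ by an independent random sign centers the pair.

\emph{Step 2: rewriting the functional.} Let $\omega'=w/\lambda$ and $\eta=\eta_{\omega'}$, and mark with a prime the quantities associated with $\omega'$. All estimates below are uniform, because $\eta\to\eta_\omega$ in $C^2$. As in \cite{BO}, we use the Bregman distance $\mathcal D(\mu)=R(\mu)-z_{\omega'}\cdot K\mu\geqslant0$. Up to an additive constant, the functional in \ref{P} equals
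\begin{equation}\label{func}
\tfrac12\big|K(\mu-\mu_0)-\lambda(\omega'-z_{\omega'})\big|^2+\lambda\mathcal D(\mu).
\end{equation}
For $\vartheta\in\R^d$ set $\ell(x,\vartheta)=\frac1q+\frac1p\|\vartheta\|_p^p-\eta(x)\cdot\vartheta$. Then $\mathcal D(\tilde\mu)=\int\ell(x,\theta(x))\,dm$, and Young's inequality gives $\mathcal D(\vartheta\delta_x)\leqslant\ell(x,\vartheta)$ for every $\vartheta$. For $x=x_i+u\in I_i$ we can write
\begin{equation}\label{ell}
\ell(x,\vartheta)=f_i[\eta](x)+\tfrac1p\|\vartheta_Z\|_p^p-\eta_Z(x)\cdot\vartheta_Z+\Delta(x,\vartheta),
\end{equation}
where $\Delta=\frac1p\|\vartheta_S\|_p^p+\frac1q\|\eta_S\|_q^q-\eta_S\cdot\vartheta_S\geqslant0$. The terms satisfy:
\begin{itemize}
\item $f_i[\eta]\geqslant0$, and $\rho^{-2}f_i[\eta](x_i+\rho U)\to\frac12|U|_{H_i}^2$ locally uniformly;
\item $\eta_Z(x)=O(|u|^2)$, by \eqref{hidden};
\item $\Delta=O(|\vartheta_S-J(\eta_S(x))|^2)$ for bounded $\vartheta$, since $\Delta$ is $C^2$ in $\vartheta_S$ and vanishes at $J(\eta_S(x))$.
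\end{itemize}

\emph{Step 3: a competitor.} Let $(U_i,B_i)$ be the finitely valued pairs of Step 1 for the data at $\omega'$. They are uniformly bounded by \eqref{sphere}. With $\Lambda_i=D(J\circ\eta_S)(x_i)$, define
\[
u_i=\rho U_i+\frac{\lambda v_i'}{c_i},\qquad\vartheta_i=a_i+\rho\Lambda_iU_i+\sigma B_i+\frac{\lambda b_i'}{c_i},\qquad\hat\mu=\sum_ic_i\,\E[\vartheta_i\delta_{x_i+u_i}].
\]
Then $c_i\E\vartheta_i=c_ia_i+\lambda b_i'$ and $c_i\E[\vartheta_i\otimes u_i]=\lambda(a_i\otimes v_i'+G_i')+O(\rho^2)$. Taylor's formula and \eqref{dipole} give
\[
K(\hat\mu-\mu_0)=\lambda(\omega'-z_{\omega'})+O(\rho^2).
\]
At $(x_i+u_i,\vartheta_i)$ the last two terms of \eqref{ell} are $o(\rho^2)$. Since $\mathcal D$ is sublinear, $\mathcal D(\hat\mu)\leqslant\rho^2\sum_ic_i\mathcal E_i^*+o(\rho^2)$. We now compare $\tilde\mu$ with $\hat\mu$ in \eqref{func} and use $\rho^4=o(\lambda\rho^2)$. This yields
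\begin{gather}
\mathcal D(\tilde\mu)\leqslant\rho^2\sum_ic_i\mathcal E_i^*+o(\rho^2),\label{upper}\\
K(\tilde\mu-\mu_0)=\lambda(\omega'-z_{\omega'})+O(\sqrt\lambda\,\rho)=\lambda(\omega-z_\omega)+o(\lambda).\label{resid}
\end{gather}
In particular, the total mass $R(\tilde\mu)=\mathcal D(\tilde\mu)+z_{\omega'}\cdot K\tilde\mu$ is bounded.

\emph{Step 4: the moments of $\tilde\mu$.} By Lemma \ref{lem:hidden}, $\ell(x,\theta(x))\geqslant1-h(\eta(x))\geqslant\kappa\operatorname{dist}(x,\{x_1,\dots,x_n\})^2$. On $I_i$, formula \eqref{ell} also gives $\frac1p\|\theta_Z\|_p^p\leqslant\ell+C|u|^2$, where $u=x-x_i$. By \eqref{upper},
\begin{equation}\label{tight}
m\Big(\T^s\setminus\bigcup_iI_i\Big)+\sum_i\int_{I_i}\big(|u|^2+\|\theta_Z\|_p^p\big)\,dm=O(\rho^2).
\end{equation}
Hence $K\tilde\mu=\Gamma\big((\int_{I_i}\theta\,dm,\int_{I_i}\theta\otimes u\,dm)_i\big)+O(\rho^2)$. From \eqref{resid}, \eqref{dipole} and (FR) we obtain
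\begin{equation}\label{moments}
\int_{I_i}\theta\,dm=c_ia_i+O(\lambda),\qquad\int_{I_i}\theta\otimes u\,dm=\lambda(a_i\otimes v_i+G_i)+o(\lambda).
\end{equation}
Multiply both identities by $\xi_i^\top$ and use $0\leqslant1-\xi_i\cdot\theta\leqslant\ell+C|u|$. Together with \eqref{upper} and \eqref{tight}, this gives $m(I_i)=c_i+O(\rho)$ and $\int_{I_i}u\,dm=O(\lambda)=o(\rho)$.

\emph{Step 5: passing to the limit.} Set $U=u/\rho$ and $B=\theta_Z/\sigma$. By \eqref{tight}, the integrals of $|U|^2+\|B\|_p^p$ are bounded, so the laws are tight. Moreover $(|U|\|B\|_p)^{2p/(p+2)}\leqslant|U|^2+\|B\|_p^p$ with $2p/(p+2)>1$, so $U$, $B$ and $B\otimes U$ are uniformly integrable. Take a subsequence along which the laws converge for all $i$, with limits $(\bar U_i,\bar B_i)$. By Step 4, and since $a_i$ vanishes on $Z_i$, these limits satisfy \eqref{mom}.

Formula \eqref{ell} gives $\rho^{-2}\ell\geqslant\frac12|U|_{H_i}^2+\frac1p\|B\|_p^p-o(1)$ locally uniformly in $(U,B)$. As $\ell\geqslant0$, it follows that
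\[
\liminf\rho^{-2}\mathcal D(\tilde\mu)\geqslant\sum_ic_i\mathcal E_i(\bar U_i,\bar B_i).
\]
By \eqref{upper} and Step 1, every limit satisfies \eqref{sphere}.

Finally, suppose that $m|_{I_i}$ is supported on at most $r$ points along a subsequence. Then $\bar U_i$ takes at most $r$ values. Being centered, they span a space of dimension at most $r-1$, and \eqref{mom} gives $\operatorname{rank}G_i\leqslant r-1$.
\end{proof}

\section{Exact recovery with doubled spikes}

Theorem \ref{thm:profile} locates the mass, but it does not exclude further spikes that are very light or very close to each other. We now exclude them in two cases, which cover the one-dimensional setting of \cite{CD2} and all problems with two channels. The dipole then has rank at most one. When it is nonzero, we write $G_i/c_i=B_i\otimes U_i$ with vectors $U_i,B_i$ normalized as in \eqref{sphere}. They are unique up to a common sign.

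\begin{theorem}[Doubling]\label{thm:two}
Let $|\omega|<\alpha_0$. Suppose that, for every $i$ with $Z_i\neq\emptyset$,
\begin{enumerate}
\item[a)] $s=1$ or $|Z_i|=1$;
\item[b)] no row of $G_i(\omega)\in\R^{Z_i\times s}$ is zero.
\end{enumerate}
If $\lambda\to0$ and $w/\lambda\to\omega$, then eventually the solution to \ref{P} is unique and has the form
\[
\tilde\mu=\sum_{i:Z_i=\emptyset}\tilde c_i\tilde a_i\delta_{\tilde x_i}+\sum_{i:Z_i\neq\emptyset}\big(c_i^+a_i^+\delta_{x_i^+}+c_i^-a_i^-\delta_{x_i^-}\big),
\]
where the amplitudes have norm one, $(\tilde c_i,\tilde a_i,\tilde x_i)\to(c_i,a_i,x_i)$, and
\[
c_i^\pm=\frac{c_i}2+o(1),\qquad x_i^\pm=x_i\pm\lambda^{\frac p{p+2}}\big(U_i+o(1)\big),\qquad a_i^\pm=a_i\pm\lambda^{\frac2{p+2}}\big(B_i+o(1)\big).
\]
If the assumptions hold at $\omega=0$, there are $\alpha,\lambda_0>0$ such that, for all $(\lambda,w)\in N_{\alpha,\lambda_0}$, the solution is unique and has exactly $n+\#\{i:Z_i\neq\emptyset\}$ spikes.
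\end{theorem}
\begin{proof}
Let $\tilde\eta=K_*z_{\lambda,w}$. By \eqref{opt} and \eqref{resid}, $\tilde\eta\to\eta_\omega$ in $C^2$. Every solution is supported in $\Sigma=\{x:\|\tilde\eta(x)\|_q=1\}$ and has direction $\theta=J(\tilde\eta)$. The set $\Sigma$ eventually lies in any given neighbourhood of $\{x_1,\dots,x_n\}$. If $Z_i=\emptyset$, it has at most one point in $I_i$, since $H_i$ is positive definite. Fix now $i$ with $Z_i\neq\emptyset$.

\emph{Step 1: the profile.} Let $(U,B)$ satisfy \eqref{mom} and \eqref{sphere}. Choose $\beta$ with $\|\beta\|_q=1$ and $\beta\cdot B_i=\|B_i\|_p$. The variable $(\beta\cdot B)(U_i\cdot H_iU)$ is bounded by $\|B_i\|_p|U_i|_{H_i}^2$, and by \eqref{mom} this bound is also its mean. By strict convexity of the two norms, $(U,B)=\pm(U_i,B_i)$ almost surely. Both signs have probability $1/2$, since $\E U=0$. Theorem \ref{thm:profile} therefore provides points $x_i^\pm\in\Sigma$ with
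\begin{equation}\label{pts}
U^\pm:=(x_i^\pm-x_i)/\rho\to\pm U_i,\qquad J(\tilde\eta_Z(x_i^\pm))/\sigma\to\pm B_i.
\end{equation}
We show that $\Sigma$ has no other point in $I_i$. It suffices to do so along a subsequence of any given subsequence.

\emph{Step 2: points at distance $O(\rho)$.} Define
\[
A_\lambda(U)=\rho^{-2}f_i[\tilde\eta](x_i+\rho U),\qquad W_\lambda(U)=\sigma^{1-p}\tilde\eta_Z(x_i+\rho U),\qquad\Psi_\lambda=\tfrac1q\|W_\lambda\|_q^q-A_\lambda.
\]
Since $\sigma^{(p-1)q}=\rho^2$, we have $\Psi_\lambda(U)=(\|\tilde\eta(x_i+\rho U)\|_q^q-1)/(q\rho^2)$. Thus $\Psi_\lambda\leqslant0$, and its zeros correspond to the points of $\Sigma$. Moreover, $D^2A_\lambda\to H_i$ locally uniformly, $|D^2W_\lambda|\leqslant C\sigma$, and $W_\lambda(U^\pm)\to\pm J^{-1}(B_i)$ by \eqref{pts}.

The functions $A_\lambda$ are nonnegative, bounded at $U^+$ and have bounded Hessians, so they are locally bounded in $C^2$. Since $\|W_\lambda\|_q^q\leqslant qA_\lambda$, the same holds for $W_\lambda$. Along a subsequence, $A_\lambda\to A$ and $W_\lambda\to W$ in $C^2_{\rm loc}$, where $A$ is quadratic with Hessian $H_i$ and $W$ is affine. As $W(\pm U_i)=\pm J^{-1}(B_i)$, the map $W$ is linear, and by a) it has rank one.

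The $C^1$ function $\Psi=\frac1q\|W\|_q^q-A$ attains its maximum $0$ at $\pm U_i$. Adding the two equations $\nabla\Psi(\pm U_i)=0$ gives $\nabla A(0)=0$. In suitable linear coordinates $t\in\R^s$ we therefore have
\[
\Psi=\frac\gamma q|t_1|^q-\frac12|t|^2+\text{const},\qquad\gamma>0.
\]
This function has exactly two maximizers, and its Hessian there is $\operatorname{diag}(q-2,-1,\dots,-1)$. By b), no entry of $W(\pm U_i)$ vanishes, so $\Psi_\lambda\to\Psi$ in $C^2$ near $\pm U_i$. Hence $\Psi_\lambda$ is eventually strictly concave near these two points, and negative on the rest of any fixed ball. Its only zeros in that ball are $U^\pm$.

\emph{Step 3: larger distances.} The bounds on the Hessians and Taylor's formula at $U=0$ give constants $C,\kappa>0$ such that, for all small $r$ and $\rho|U|\leqslant r$,
\[
A_\lambda(U)\geqslant\kappa|U|^2-C(1+|U|),\qquad\|W_\lambda(U)\|_q\leqslant C(1+|U|)+C\sigma|U|^2.
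\]
Since $\sigma^q=\rho^{2q-2}$, we have $(\sigma|U|^2)^q\leqslant r^{2q-2}|U|^2$. Fixing $r$ small enough, we obtain $\Psi_\lambda(U)\leqslant C'(1+|U|)^q-\frac\kappa2|U|^2$. This is negative outside a fixed ball, because $q<2$. With Step 2, we conclude that $\Sigma\cap I_i=\{x_i^+,x_i^-\}$.

\emph{Step 4: uniqueness.} Set $a_i^\pm=J(\tilde\eta(x_i^\pm))$ and $y_i^\pm=K(a_i^\pm\delta_{x_i^\pm})$. Both $x_i^+-x_i^-$ and $(a_i^+-a_i^-)_S$ are $O(\rho)=o(\sigma)$. By \eqref{pts},
\[
\frac{y_i^++y_i^-}2\to\Phi(x_i)a_i,\qquad\frac{y_i^+-y_i^-}{2\sigma}\to\Phi(x_i)B_i.
\]
By (FR), these limits and the vectors $\Phi(x_j)a_j$ with $Z_j=\emptyset$ are linearly independent. So the images under $K$ of all admissible spikes are eventually independent, and \eqref{opt} determines their coefficients.

The limits of the coefficients follow from Theorem \ref{thm:profile} and Step 1. The first identity in \eqref{moments} and $m(I_i)=c_i+O(\rho)$ give $(a_i^\pm)_S=a_i+O(\rho)$, which together with \eqref{pts} yields the stated expansions. If the last assertion failed, it would fail along a sequence with $\lambda\to0$ and $w/\lambda\to0$, contrary to what we have proved.
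\end{proof}

\begin{rem}
For $s=1$ the theorem applies to almost every $\omega$ with $|\omega|<\alpha_0$, and it gives
\[
|x_i^\pm-x_i|\sim H_i^{-\frac1{p+2}}\Big(\frac{\lambda\|G_i\|_p}{c_i}\Big)^{\frac p{p+2}}.
\]
The rate $O(\lambda)$ of \cite{DP} for the positions is therefore lost, although by Step 4 of the proof of Theorem \ref{thm:profile} it still holds for the barycenter of each pair.
\end{rem}

\section{The ideal low-pass filter}

We finally check that splitting occurs without noise for a standard operator. Let $s=1$ and $d=2$, and let $K$ measure the Fourier coefficients of each channel up to a cutoff $f_c\geqslant2$. The components of $K_*z$ are then arbitrary real trigonometric polynomials of degree at most $f_c$. We normalize $K$ so that $|z|^2$ is the sum of their squared norms in the Hilbert space whose reproducing kernel is the Dirichlet kernel $k$ with $k(0)=1$.

\begin{theorem}
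Let $1<p<\infty$ and $\mu_0=c_1e_1\delta_0+c_2e_2\delta_\tau$, where $\tau\neq\pi$ is sufficiently close to $\pi$. If $p\leqslant2$, then ESRR holds. If $p>2$, there are $\alpha,\lambda_0>0$ such that, for every $(\lambda,w)\in N_{\alpha,\lambda_0}$, the solution to \ref{P} is unique and has exactly four spikes.
\end{theorem}
\begin{proof}
Condition (FR) holds by Hermite interpolation. Let $\psi_\pm$ be the polynomial of minimal norm with $\psi_\pm(0)=1$, $\psi_\pm(\tau)=\pm1$ and $\psi_\pm'(0)=\psi_\pm'(\tau)=0$. By the symmetry $x\mapsto\tau-x$,
\[
\psi_\pm(x)=r_\pm\big(k(x)\pm k(x-\tau)\big)+t_\pm\big(k'(x)\mp k'(x-\tau)\big),\qquad t_\pm=\frac{\pm r_\pm k'(\tau)}{k''(0)\mp k''(\tau)},
\]
where the formula for $t_\pm$ expresses $\psi_\pm'(0)=0$. The squared norm of $\psi_\pm$ is $2r_\pm$, so $r_\pm>0$. The squared norm of $k'\mp k'(\cdot-\tau)$ is $-2(k''(0)\mp k''(\tau))$, so both denominators are negative.

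For $\tau=\pi$ we have $t_\pm=0$. Then $\psi_+$ and $\psi_-$ are the averages of $\cos(lx)$ over the even and the odd integers $|l|\leqslant f_c$, respectively. Hence $|\psi_\pm(x)|\leqslant1-\kappa\operatorname{dist}(x,\{0,\tau\})^2$. Such a bound persists for $\tau$ near $\pi$, by the interpolation conditions and continuity in $C^2$.

Let $p>2$. The solution of \eqref{hidden} with minimal norm is $\eta=\frac12(\psi_++\psi_-,\ \psi_+-\psi_-)$, and
\[
\|\eta\|_q\leqslant\|\eta\|_1=\max(|\psi_+|,|\psi_-|).
\]
Thus $\eta$ is a certificate. The first part of Lemma \ref{lem:hidden} uses none of (SC), (QD) and (FR), so all certificates satisfy \eqref{hidden}. Therefore $\eta=\eta_0$, and (SC) and (QD) hold. By \eqref{dipole}, the dipoles $G_1(0)$ and $G_2(0)$ are equal, up to sign, to
\[
\frac{t_+-t_-}2=\frac{k'(\tau)}2\Big(\frac{r_+}{k''(0)-k''(\tau)}+\frac{r_-}{k''(0)+k''(\tau)}\Big).
\]
The bracket is negative and the zeros of $k'$ are isolated. Hence both dipoles are nonzero, and Theorem \ref{thm:two} applies with $\omega=0$.

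For $p\leqslant2$, take instead the solution with minimal norm of the first two conditions in \eqref{hidden}, which all certificates still satisfy. It depends continuously on $\tau$, and at $\tau=\pi$ it equals the function $\eta$ above, because $t_\pm=0$. Its $q$-norm is $C^2$ near $0$ and $\tau$, with value $1$ and derivative $0$ at these points. The quadratic decay thus persists for $\tau$ near $\pi$. So this function is $\eta_0$, and Theorem \ref{thm:p} gives ESRR.
\end{proof}

\begin{rem}
For dipoles of higher rank we have not determined the exact number of fragments, and it can exceed the lower bound of Theorem \ref{thm:profile}. Take the low-pass filter on $\T^2$, with $d=3$ and $\mu_0=e_3\delta_0$. Then $\eta_0=ke_3$ and $G_1(0)=0$, and we can choose a small $\omega\in T$ for which $G_1$ and $H_1$ are positive multiples of the identity. Every pair satisfying \eqref{mom} obeys
\[
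\operatorname{tr}G_1=\E[B\cdot U]\leqslant\E\big[\|B\|_p\|U\|_q\big]\leqslant2^{\frac1q-\frac12}\,\E\big[\|B\|_p|U|\big].
\]
Equality holds when $U$ and $B$ are positive multiples of the same uniform random vector in $\{-1,1\}^2$. A limit profile minimizes the right-hand side by \eqref{sphere}, so it also gives equality. Hence the two coordinates of $U$ have the same modulus, and $B$ is a fixed positive multiple of $U$. By \eqref{mom}, $U$ is uniformly distributed on the vertices of a square. The spike therefore splits into at least four.
\end{rem}

\end{document}
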